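# Covariate Shift in High-Dimensional Kernel Regression: Optimal Rates and the Limits of Re-weighting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study kernel regression from $n\asymp d^\gamma$ samples in dimension $d$, with $\gamma\ge1$, when the training and test covariances differ in a constant fraction of directions. The two distributions are then nearly singular, and bounds based on their density ratio are vacuous. We first show that such a shift has no statistical cost. Over the unit ball of the RKHS, the minimax test error has the same order as without shift, roughly $n^{-1/2}$. An explicit estimator achieves $O(n^{-1/2})$ for every sub-Gaussian test distribution. We then show that re-weighting cannot in general reach this rate. For every choice of nonnegative sample weights, even one made by an oracle that sees all training inputs and the test distribution, the worst-case error of kernel ridge regression is at least roughly $n^{-1/3}$. Uniform weights come within a factor $d^{1/3}$ of the best weights. Re-weighted kernel ridge regression is minimax optimal exactly when $\gamma\le2$ or $\gamma=4$. The barrier also holds for early-stopped gradient flow and, with another exponent, for every polynomially growing shift. Here "roughly" hides a power of $d$ that does not depend on $\gamma$.

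## 1 Introduction

A predictor is often trained on inputs from a distribution $p$ and used on inputs from another distribution $q$, while the law of the label given the input stays the same. The standard remedy for this *covariate shift* is *importance weighting* (Shimodaira, 2000). Each training loss is multiplied by the density ratio $w=\mathrm dq/\mathrm dp$, or by a more stable substitute $\bar w_i$. For kernel ridge regression (KRR) in a reproducing kernel Hilbert space (RKHS) $\mathcal H$, this gives

$$
\hat f=\arg\min_{f\in\mathcal H}\ \frac1n\sum_{i=1}^n\bar w_i\,(f(x_i)-y_i)^2+\lambda\|f\|_{\mathcal H}^2 .\tag{1}
$$

When $w$ is bounded or has a bounded second moment, suitable weights make (1) minimax optimal up to logarithms (Ma et al., 2023).

Less is known in high dimensions. Chen, Liu, Suzuki and Cevher (2024) studied (1) for inner-product kernels with $n\asymp d$ and different covariances $\Sigma_p,\Sigma_q$. They showed that the weights act as a data-dependent regularizer, and they allowed weights other than the density ratio. Their upper bound contains a variance term that good weights can reduce and an "intrinsic bias" that no weights affect. They called for more powerful weighting strategies.

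Upper bounds cannot tell us whether such strategies exist, or whether any error is forced by the shift. Their bias bounds also need moment conditions on $w$, which fail already for $p=N(0,I)$ and $q=N(0,2I)$. This leaves the following question:

> *What does a high-dimensional covariate shift cost, and how much of that cost can the best re-weighting remove?*

We answer it for $n\asymp d^\gamma$ with any fixed $\gamma\ge1$. The answer involves two rates, with maxima taken over integers:

$$
\mathsf r_\star=\max_{j\ge0}\min\Big\{d^{-j},\frac{d^{j}}n\Big\},\qquad
\mathsf r_{\rm u}=\max_{j\ge0}\min\Big\{d^{-j},\frac{d^{2j}}n\Big\}.
$$

They satisfy $(nd)^{-1/2}\le\mathsf r_\star\le n^{-1/2}$ and $(nd^2)^{-1/3}\le\mathsf r_{\rm u}\le n^{-1/3}$.

### 1.1 Contributions

- **The shift is free.** For linear images of product distributions, the minimax rate is $\mathsf r_\star$ whatever $p$ and $q$ are. For an arbitrary sub-Gaussian $q$, with no independence or overlap condition, it is $O(n^{-1/2})$. See Theorem 4.4.
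- **A trade-off for all weights.** Every weight vector has an effective ridge that bounds both its variance and its bias from below. The bounds hold on a single event, so they cover weights computed from the whole design. See Theorems 4.5 and 4.6.
- **The re-weighting barrier.** If $\|\Sigma_q-\Sigma_p\|_F^2\asymp d$, uniform weights achieve $\mathsf r_{\rm u}$, and no weights improve on $\min\{\mathsf r_{\rm u},(nd)^{-1/3}\}$. This determines exactly when re-weighted KRR is optimal. See Section 4.6.

*Table 1. The exponent $a$ in the rate $d^{-a}$, when $\|\Sigma_q-\Sigma_p\|_F^2\asymp d$.*

| $\gamma$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 11 | 20 | large |
|---|---|---|---|---|---|---|---|---|---|---|
| Minimax, with or without shift | 1 | 1 | 2 | 2 | 3 | 3 | 4 | 6 | 10 | $\gamma/2+O(1)$ |
| KRR with the best weights | 1 | 1 | $[1,\frac43]$ | 2 | 2 | $[2,\frac73]$ | 3 | 4 | 7 | $\gamma/3+O(1)$ |

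### 1.2 Related works

**High-dimensional kernel regression.** El Karoui (2010), Liang and Rakhlin (2020) and Ghorbani et al. (2021) showed that the high-degree part of an inner-product kernel matrix is nearly diagonal. We use this idea to control very large weights. Without shift, Lu et al. (2023) obtained the exponent of $\mathsf r_\star$ on the sphere. Zhou et al. (2026) obtained it for product kernels and showed that KRR attains it. Our results show that this rate survives a shift, while the optimality of KRR does not.

**Covariate shift.** Ma et al. (2023) and Gogolashvili et al. (2023) analyze weighted KRR under moment conditions on $w$. Wang (2023) bounds the risk of unweighted KRR through the two covariance operators. Zhai et al. (2023) show that re-weighting does not change the interpolating limit. Our lower bounds cover every level of regularization.

The closest work is Lei et al. (2021). They derive minimax linear estimators under shift, and give a linear example in which unweighted ridge loses a factor $d^{1/4}$. Pathak et al. (2024) characterize minimax risks over ellipsoids by a variational problem. Our estimator follows the principle of these two papers, that shrinkage should depend on the test distribution. They do not evaluate the risk in our setting. We know of no earlier lower bound that separates all weighted KRR estimators from the minimax rate.

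**Polynomial extrapolation.** Kalavasis et al. (2024) show that low-degree polynomials transfer without a bounded density ratio, at the price of a factor that grows with the shift. Such a factor appears in our Lemma 4.2, but it disappears from the minimax rate. It is well known that averages with nonnegative weights cannot extrapolate (Chattopadhyay and Zubizarreta, 2023). This does not settle our question, because (1) puts coefficients of both signs on the labels and does extrapolate. Our expansions use Appell polynomials (see Avram and Taqqu, 1987). The first equivalence in Lemma 4.3 is in the spirit of Mossel et al. (2010) and Glazer and Mikulincer (2022).

**Notations.** We write $\|f\|_\mu$ for the $L^2(\mu)$ norm. Tensors carry the Frobenius norm, and linear maps carry the operator norm unless marked HS (Hilbert–Schmidt). The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the quantities fixed in Section 3. They never depend on $n$, $d$ or the weights. All statements are for sufficiently large $d$.

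**Organization.** Sections 2 and 3 give the setting and assumptions, Section 4 states the results, and Section 5 concludes. Proofs are in Appendix A.

## 2 Problem Settings

**Data generation process.** We observe $y_i=f_\rho(x_i)+\varepsilon_i$ for $i\le n$, where $x_i\sim p$ and $\varepsilon_i\sim N(0,1)$ are all independent. Write $X=(x_1,\dots,x_n)$. As for exact importance weighting, the learner may know $p$ and $q$.

**Re-weighting.** We absorb $\lambda$ into the weights by setting $v_i=\bar w_i/(\lambda n)$. We allow every $v\in[0,\infty)^n$ that does not depend on the labels. This includes clipped or flattened density ratios, kernel mean matching (Huang et al., 2006), and any selection of a subsample based on $X$.

### 2.1 RKHS and kernels

Let $K(x,x')=h(\langle x,x'\rangle/d)$ with $h(z)=\sum_k a_kz^k$. Its RKHS consists of the functions

$$
f(x)=\sum_k\langle F_k,x^{\otimes k}\rangle,\qquad \|f\|_{\mathcal H}^2=\sum_k d^k\|F_k\|^2/a_k<\infty,\tag{2}
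$$

where the $F_k$ are symmetric tensors. Put $\phi_x=K(x,\cdot)$ and $\phi_i=\phi_{x_i}$. On $\mathcal H$ define

$$
L_\mu=\mathbb E_\mu[\phi_x\otimes\phi_x],\qquad S_v=\sum_iv_i\,\phi_i\otimes\phi_i,\qquad G_v=(I+S_v)^{-1}.
$$

Thus $\|f\|_\mu=\|L_\mu^{1/2}f\|_{\mathcal H}$.

### 2.2 Regression, interpolation and gradient flow

For a filter $\varphi$, let $\hat f_{v,\varphi}=\varphi(S_v)\sum_iv_iy_i\phi_i$. The filter $\varphi(z)=1/(1+z)$ gives (1), which we denote by $\hat f_v$. Interpolation is its limit as all $v_i\to\infty$. The filter $(1-e^{-z})/z$ gives gradient flow on the weighted loss, started at zero, with the stopping time absorbed into $v$.

We use the worst-case excess risk given the design, and its unconditional version:

$$
\mathsf R(\hat f)=\sup_{\|f_\rho\|_{\mathcal H}\le1}\mathbb E_{y|X}\|\hat f-f_\rho\|_q^2,\qquad
\overline{\mathsf R}(\hat f)=\sup_{\|f_\rho\|_{\mathcal H}\le1}\mathbb E_{X,y}\|\hat f-f_\rho\|_q^2 .
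$$

Clearly $\overline{\mathsf R}\le\mathbb E_X\mathsf R$.

## 3 Assumptions

### 3.1 Kernel and data distribution

**Assumption 3.1 (Kernel).** The function $h$ is fixed, and $0<a_k\le C^{k+1}/k!$ for all $k$.

**Definition 1.** A law $\mu$ on $\mathbb R^d$ is *sub-Gaussian* if $\mathbb E_\mu e^{\langle\theta,x\rangle}\le2e^{C\|\theta\|^2}$ for all $\theta$. It belongs to $\mathcal P$ if $x=\Sigma_\mu^{1/2}z$, where $cI\preceq\Sigma_\mu\preceq CI$ and $z$ has i.i.d. coordinates. Their common law is fixed and sub-Gaussian, with mean 0, variance 1 and infinite support.

**Assumption 3.2 (Data).** We have $p\in\mathcal P$, and $q$ is sub-Gaussian.

**Remark:** The class $\mathcal P$ is a nondegenerate version of the model of Chen et al. (2024). Its members are sub-Gaussian. Some nondegeneracy is necessary. If $p$ is uniform on $\{\pm1\}^d$ and $q=N(0,2I)$, then $(\|x\|^2-d)/d^{3/2}$ has bounded RKHS norm and vanishes on every training sample. It forces an error of order $1/d$ for all $n$.

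**Assumption 3.3 (Shift of size $s$).** We have $q\in\mathcal P$, and $T:=\|\Sigma_q-\Sigma_p\|_F$ satisfies $T^2\asymp d^s$ for a fixed $s\in(0,1]$.

**Remark:** For Gaussian laws, $T^2\asymp\mathrm{KL}(q\|p)$. Rescaling the inputs by any fixed positive factor other than 1 gives $s=1$. The quadratic

$$
t(x)=\frac{x^\top\Delta x-\mathrm{Tr}(\Delta\Sigma_p)}{T},\qquad\Delta=\Sigma_q-\Sigma_p,\tag{3}
$$

has mean $0$ under $p$ and mean $T$ under $q$. By Lemma 4.3 below, all its centered moments are bounded under both laws. Hence $q(t>T/2)\to1$, while $p(t>T/2)$ decays faster than any power of $d$. So $\mathbb E_pw^2$, if it exists, exceeds every power of $n$.

### 3.2 Model and algorithm

**Assumption 3.4.** We have $\|f_\rho\|_{\mathcal H}\le1$ and $n\asymp d^\gamma$ for a fixed $\gamma\ge1$. The filter is continuous, with $c\le(1+z)\varphi(z)\le C$ for $z\ge0$ and $1-z\varphi(z)\ge c$ for $z\in[0,1]$.

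Both filters of Section 2.2 qualify. Assumptions 3.1, 3.2 and 3.4 hold throughout. Assumption 3.3 is used only where stated.

## 4 Main results

### 4.1 Bias-variance decomposition

**Lemma 4.1.** Let $\xi_i=v_i\varphi(S_v)\phi_i$. Then $\mathsf R(\hat f_{v,\varphi})=\mathsf B+\mathsf V$, where

$$
\mathsf B=\|L_q^{1/2}(I-S_v\varphi(S_v))\|^2,\qquad\mathsf V=\sum_i\|\xi_i\|_q^2 .
$$

For KRR, the squared bias is $\mathsf B=\|L_q^{1/2}G_v\|^2$.

### 4.2 Polynomial expansion under covariate shift

For a polynomial $g$, define the tensors $A_k^\mu g=\mathbb E_\mu\nabla^kg$. For a symmetric $k$-tensor $F$, let $J_k^\mu F$ be the unique polynomial of degree at most $k$ with $A_k^\mu J_k^\mu F=F$ and $A_m^\mu J_k^\mu F=0$ for $m<k$. Then $g=\sum_kJ_k^\mu A_k^\mu g$. This is the Hermite expansion when $\mu$ is Gaussian, and the Taylor expansion when $\mu$ is the point mass $\delta_0$.

**Lemma 4.2 (Change of distribution).** For $\mu,\nu\in\mathcal P\cup\{\delta_0\}$ and $g$ of bounded degree,

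$$
\|A_m^\nu g\|^2\lesssim\sum_{k\ge m}d^{\lfloor(k-m)/2\rfloor}\|A_k^\mu g\|^2 .
$$

If $(\mu,\nu)=(p,q)$ are Gaussian and satisfy Assumption 3.3, then $d$ may be replaced by $T^2$.

**Lemma 4.3 (Norms).** For $\mu\in\mathcal P$, fixed $\kappa\ge2$ and $g$ of bounded degree,

$$
\|g\|_{L^\kappa(\mu)}^2\asymp\sum_k\|A_k^\mu g\|^2,\qquad\|g\|_{\mathcal H}^2\asymp\sum_kd^k\|A_k^\mu g\|^2 .
$$

A shift can therefore amplify a polynomial of degree $k$ by a power of $d$. The amplified part has lower degree, so it involves only a vanishing fraction of the directions of degree $k$.

### 4.3 The minimax rate

Fix $D=\lceil12\gamma\rceil$. For $k\le D$, let $\psi_k$ be the tensor-valued polynomial of degree at most $D$ such that $\mathbb E_p[g\psi_k]=A_k^pg$ whenever $\deg g\le D$. Regard $J_k:=J_k^p$ as a map into $L^2(q)$. Given a splitting $J_k=J_k'+J_k''$, define

$$
\tilde f=\sum_{k\le D}J_k'\Big(\frac1n\sum_{i=1}^ny_i\psi_k(x_i)\Big).\tag{4}
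$$

**Theorem 4.4 (The shift is free).**

(i) Let $q$ be any sub-Gaussian law. Let $J_k'$ be the part of the singular value decomposition of $J_k$ with squared singular values above $d^k/\sqrt n$. Then $\mathbb E_X\mathsf R(\tilde f)\lesssim n^{-1/2}$.

(ii) Let $q\in\mathcal P$, and let $\ell$ be the largest integer with $d^{2\ell}\le n$. Let $J_k'$ be the sum of $J_m^qA_m^qJ_k$ over the $m\le k$ with $m+\lfloor(k-m)/2\rfloor\le\ell$. Then, with the infimum over all estimators,

$$
\inf_{\hat f}\overline{\mathsf R}(\hat f)\ \asymp\ \mathbb E_X\mathsf R(\tilde f)\ \asymp\ \mathsf r_\star .
$$

**Remark:** Part (ii) includes the case $p=q$. Labels from $p$ thus give the same rate as labels from $q$, even when the total variation distance tends to one. The estimator uses $p$ and $q$ only through their moments of order at most $2D$.

For Gaussian laws, (4) is a modified form of importance weighting. Let $Y$ be a Hermite polynomial of $q$ of degree $m\le\ell$. The usual estimate of $\mathbb E_q[f_\rho Y]$ is $\frac1n\sum_iy_i(wY)(x_i)$. Part (ii) truncates the $p$-Hermite expansion of $wY$ at degree $2\ell+1-m$. For $m=0$ the result is the low-degree likelihood ratio (see Kunisky et al., 2019). These weights have both signs, and they change with the coefficient being estimated.

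### 4.4 Variance estimation

Given $v$, put $u_i=\min\{v_i,1\}$ and order the samples so that $u_1\ge\dots\ge u_n$. Define

$$
N=N(v)=\max_{i\le n}\sqrt{ni}\;u_i\in[0,n].
$$

For uniform weights $\bar w_i=1$ and $\lambda\ge1/n$, we have $N=1/\lambda$. We regard $1/N$ as the effective ridge of $v$. Appendix A.4 defines an event $\mathcal E$, depending only on $X$, with $\mathbb P(\mathcal E)\to1$.

**Theorem 4.5 (Variance).** Under Assumption 3.3, on $\mathcal E$, KRR satisfies

$$
\mathsf V\gtrsim\frac{\min\{N,d^k\}^2}{n\,d^k}
$$

for all $v\in[0,\infty)^n$ and all integers $0\le k\le\gamma+2$.

**Remark:** Once the effective ridge falls below $d^{-k}$, the variance is at least that of fitting all polynomials of degree $k$, however the weights are arranged.

### 4.5 Bias estimation

Define the transfer coefficient of the weighted sample by

$$
\Lambda_v=\|L_q^{1/2}G_v^{1/2}\|^2=\sup_{f\ne0}\frac{\|f\|_q^2}{\|f\|_{\mathcal H}^2+\sum_iv_if(x_i)^2}.
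$$

It is an empirical analogue of the quantity $\lambda\|L_q(L_{\bar q}+\lambda)^{-1}\|$ in Gogolashvili et al. (2023) and Chen et al. (2024), where $\bar q$ is the re-weighted training law. For KRR one always has $\mathsf B\le\Lambda_v$. The key step is a converse, which relies on the weights being nonnegative.

**Theorem 4.6 (Bias).** Under Assumption 3.3, on $\mathcal E$, KRR satisfies

$$
\mathsf B\gtrsim\frac Td\,\Lambda_v\qquad\text{and}\qquad\mathsf B\gtrsim\frac{T^{2j}}{d^{2j}+dN/T}
$$

for all $v\in[0,\infty)^n$ and all integers $j$ with $0\le2j\le\gamma+2$.

**Remark:** Take $s=1$. The target $t^j/d^j$ has bounded RKHS norm and squared test norm of order $d^{-j}$. To learn it, KRR needs an effective ridge close to $d^{-2j}$, and it then pays a variance close to $d^{2j}/n$. The estimator (4) fits only the amplified directions and pays $d^j/n$. This is the difference between $\mathsf r_{\rm u}$ and $\mathsf r_\star$.

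### 4.6 Excess risk of re-weighting

**Theorem 4.7 (Uniform weights).** With $\bar w_i=1$ and a suitable deterministic $\lambda$, KRR satisfies:

(i) $\mathbb E_X\mathsf R\lesssim n^{-1/3}$ for every sub-Gaussian $q$;

(ii) $\mathbb E_X\mathsf R\lesssim\mathsf r_{\rm u}$ for $q\in\mathcal P$;

(iii) $\mathbb E_X\mathsf R\lesssim n^{-(2-s)/(4-s)}$ for Gaussian $p,q$ under Assumption 3.3.

**Theorem 4.8 (The re-weighting barrier).** Suppose Assumption 3.3 holds.

(i) If $s=1$, then on $\mathcal E$,

$$
\inf_{v\in[0,\infty)^n}\mathsf R(\hat f_v)\gtrsim\min\{\mathsf r_{\rm u},(nd)^{-1/3}\}\ge d^{-1/3}\,\mathsf r_{\rm u}.
$$

(ii) For every $s\in(0,1]$ and every filter in Assumption 3.4, on $\mathcal E$,

$$
\inf_{v\in[0,\infty)^n}\mathsf R(\hat f_{v,\varphi})\gtrsim d^{-3}\,n^{-(2-s)/(4-s)}.
$$

(iii) For KRR with $v_i=v(x_i)$, where $v\ge0$ is any deterministic function, both lower bounds also hold for $\overline{\mathsf R}$.

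**Corollary 4.9.** Let Assumption 3.3 hold with $s=1$. Then $\inf_v\mathsf R(\hat f_v)$ has order $\mathsf r_\star$ in probability if and only if $\gamma\le2$ or $\gamma=4$. For all other $\gamma$ it is larger by a positive power of $d$. If $\gamma\in[3j+\frac12,3j+2]$ for an integer $j$, its order is exactly $\mathsf r_{\rm u}$, so re-weighting gains at most a constant factor.

**Corollary 4.10.** The upper bounds of Theorem 4.4, and parts (i) and (ii) of Theorem 4.8, also hold for the Gaussian kernel $\exp(-\|x-x'\|^2/d)$.

**Discussion on excess risk.** In the regime $\gamma=1$ of Chen et al. (2024), uniform weights attain the optimal risk $O(1/d)$. Under our assumptions, the constant-order term in their upper bound is therefore not a floor on the error. A loss that no weights can remove does appear once $\gamma>2$, and a different estimator avoids it. By Theorem 4.8(ii), early stopping does not remove it either. Every $s>0$ makes re-weighting polynomially suboptimal for large $\gamma$.

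## 5 Conclusion

A high-dimensional covariance shift leaves the minimax rate of kernel regression unchanged. A shift of full size nevertheless slows every re-weighted KRR estimator from roughly $n^{-1/2}$ to roughly $n^{-1/3}$. The optimal rate is recovered by letting the test distribution decide which directions are fitted.

The results have limits. For $\gamma\in(3j+2,3j+\frac72)$, we determine the rate of the best weights only within a factor $d^{1/3}$. When the weights depend on the whole design, the worst-case target in our lower bound may depend on the design too. We do not treat label-dependent weights, ill-conditioned training covariances, or targets outside the RKHS.

## A Proofs

### A.1 Decomposition and preliminaries

*Proof of Lemma 4.1.* We have $\hat f_{v,\varphi}-f_\rho=-(I-S_v\varphi(S_v))f_\rho+\sum_i\varepsilon_i\xi_i$. Take the expected squared norm over the noise, and then the supremum over $f_\rho$. ∎

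Split $\mathcal H=\mathcal H_\le\oplus\mathcal H_>$, $f=f_\le+f_>$ and $h=h_\le+h_>$ into Taylor degrees at most $D$ and above $D$. Put

$$\eta=d^{-(D+1)/2}\lesssim n^{-6}.$$

**Lemma A.1.** Let $x,x'$ be independent with a sub-Gaussian law $\mu$. Then $\mathbb P(\|x\|^2>Cd)\le2e^{-d}$. The variables $K(x,x)$ and $\langle x,x'\rangle/\sqrt d$ have bounded moments of every fixed order. Moreover,

$$
\|g\|_\mu^2\lesssim\eta\|g\|_{\mathcal H}^2\qquad\text{for all }g\in\mathcal H_>.\tag{5}
$$

*Proof.* Let $\zeta\sim N(0,I)$ be independent of $x$. For $0<a\le c$,

$$\mathbb Ee^{a\|x\|^2}=\mathbb Ee^{\sqrt{2a}\langle\zeta,x\rangle}\le2\,\mathbb Ee^{2Ca\|\zeta\|^2}\le2e^{C'ad}.$$

Conditioning on $x$ then gives $\mathbb Ee^{\pm a\langle x,x'\rangle}\le4e^{C''a^2d}$. Since $K(x,x)\le Ce^{C\|x\|^2/d}$, the tail and moment claims follow.

The best constant in (5) is the norm of the integral operator on $L^2(\mu)$ with kernel $h_>(\langle x,x'\rangle/d)$. This is at most its HS norm $(\mathbb E\,h_>(\langle x,x'\rangle/d)^2)^{1/2}$. The latter is $O(\eta)$ because $|h_>(z)|\lesssim|z|^{D+1}e^{C|z|}$. ∎

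### A.2 Polynomial expansion

*Proof of Lemma 4.2.* View $M_\mu(\theta)=\mathbb E_\mu e^{\langle\theta,x\rangle}$ as a formal power series. Taylor's formula gives $A_k^\mu g=\nabla^k[M_\mu(\nabla)g](0)$. Write $M_\nu/M_\mu=\sum_j\langle\tau_j,\theta^{\otimes j}\rangle$. Then $A_m^\nu g$ is the sum over $j$ of the contractions of $A_{m+j}^\mu g$ with $\tau_j$. It therefore suffices to prove $\|\tau_j\|^2\lesssim d^{\lfloor j/2\rfloor}$.

The first cumulants vanish. For $b\ge2$, the $b$-th cumulant tensor of $\mu\in\mathcal P$ is a constant times $(\Sigma_\mu^{1/2})^{\otimes b}\sum_{i\le d}e_i^{\otimes b}$, so its squared norm is $O(d)$. Expand $M_\nu/M_\mu=\exp(\log M_\nu-\log M_\mu)$. This writes $\tau_j$ as a bounded linear combination of symmetrized products of at most $\lfloor j/2\rfloor$ cumulant differences, which proves the bound. For Gaussian laws the only nonzero difference is $\Delta$, whose squared norm is $T^2$. ∎

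*Proof of Lemma 4.3.* For the first equivalence, a linear change of variables reduces to $\Sigma_\mu=I$. Define univariate polynomials by $P_0=1$, $P_a'=P_{a-1}$ and $\mathbb EP_a(z_1)=0$ for $a\ge1$. Put $P_\alpha=\prod_iP_{\alpha_i}(z_i)$. Then $g=\sum_\alpha c_\alpha P_\alpha$ with $c_\alpha=\mathbb E\,\partial^\alpha g$, and $\sum_\alpha c_\alpha^2\asymp\sum_k\|A_k^\mu g\|^2$.

If $\alpha$ and $\alpha'$ have different supports, then $\mathbb EP_\alpha P_{\alpha'}=0$. So the Gram matrix of the $P_\alpha$ is block diagonal, and its blocks come from a finite list that does not depend on $d$. Each block is nonsingular, because the coordinate law has infinite support. This proves the case $\kappa=2$, and hence the lower bound for all $\kappa$.

For the upper bound, group the terms by their last variable:

$$g-c_0=\sum_i\sum_{a\ge1}P_a(z_i)\,g_{i,a}(z_1,\dots,z_{i-1}).$$

The outer sum is a sum of martingale differences. The Burkholder and Minkowski inequalities give $\|g-c_0\|_{L^\kappa}^2\lesssim\sum_{i,a}\|g_{i,a}\|_{L^\kappa}^2$. Induction on the degree gives $\|g\|_{L^\kappa}^2\lesssim\sum_\alpha c_\alpha^2$.

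Finally, Lemma 4.2 shows that $\sum_kd^k\|A_k^\mu g\|^2$ has the same order for all $\mu\in\mathcal P\cup\{\delta_0\}$. For $\mu=\delta_0$, it has the order of $\|g\|_{\mathcal H}^2$ by (2). ∎

### A.3 Minimax rate

*Proof of Theorem 4.4.* **Risk of a splitting.** Put $\Psi(x)=\sum_kJ_k'\psi_k(x)\in L^2(q)$ and $\Theta=\sum_k\|J_k'\|_{\rm HS}^2$. By duality and Lemma 4.3, $\|\langle F,\psi_k\rangle\|_p\lesssim\|F\|$. Hence $\mathbb E_p\|\Psi(x)\|_q^2\lesssim\Theta$.

The function $x\mapsto\|\Psi(x)\|_q^2$ is a sum of squares of polynomials of degree at most $D$. Apply Cauchy–Schwarz and Lemma 4.3 with $\kappa=4$ to each square. This gives

$$
\mathbb E_p\big[K(x,x)\|\Psi(x)\|_q^2\big]\lesssim\Theta.\tag{6}
$$

Let $Z=\frac1n\sum_i\Psi(x_i)\otimes\phi_i-\mathbb E_p[\Psi(x)\otimes\phi_x]$. For $f=f_\rho$,

$$
\tilde f-f=\frac1n\sum_i\varepsilon_i\Psi(x_i)+Zf-\sum_kJ_k''A_k^pf_\le+\mathbb E_p[f_>(x)\Psi(x)]-f_> .
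$$

The first term has expected squared norm $O(\Theta/n)$. By (6), $\mathbb E\|Z\|_{\rm HS}^2\lesssim\Theta/n$. By Lemma 4.3, $\|A_k^pf_\le\|^2\lesssim d^{-k}$. By (5), the last two terms have squared norms $O(\eta\Theta)$ and $O(\eta)$. Therefore

$$
\mathbb E_X\mathsf R(\tilde f)\lesssim\sum_{k\le D}\Big(\frac{\|J_k'\|_{\rm HS}^2}n+\frac{\|J_k''\|^2}{d^k}\Big)+\eta.\tag{7}
$$

**Part (i).** Let $E_mF=\langle F,x^{\otimes m}\rangle\in L^2(q)$. The fourth power of the Schatten 4-norm of $E_m$ is $\mathbb E_{q\otimes q}\langle x,x'\rangle^{2m}\lesssim d^m$. We have $J_k=\sum_{m\le k}E_mA_m^{\delta_0}J_k/m!$, and Lemma 4.2 gives $\|A_m^{\delta_0}J_k\|^4\lesssim d^{k-m}$. By the triangle inequality, the singular values $\sigma_a$ of $J_k$ satisfy

$$
\sum_a\sigma_a^4\lesssim d^k.\tag{8}
$$

Thus $\|J_k'\|_{\rm HS}^2\le\sqrt n\,d^{-k}\sum_a\sigma_a^4\lesssim\sqrt n$, and $\|J_k''\|^2\le d^k/\sqrt n$. Now apply (7).

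**Part (ii), upper bound.** We have $J_k=\sum_{m\le k}J_m^qA_m^qJ_k$. By Lemmas 4.2 and 4.3, the $m$-th piece has rank at most $d^m$ and squared norm $O(d^{\lfloor(k-m)/2\rfloor})$. Put $j=m+\lfloor(k-m)/2\rfloor$.

If $j\le\ell$, the piece lies in $J_k'$ and contributes $O(d^j/n)$ to (7). Otherwise it lies in $J_k''$ and contributes $O(d^{-j})$, since $k-\lfloor(k-m)/2\rfloor\ge j$. By the choice of $\ell$, the contribution is $O(\min\{d^{-j},d^j/n\})=O(\mathsf r_\star)$ in both cases.

**Part (ii), lower bound.** Fix $k\le D$. If $g=J_kF$, then $A_k^qg=F$. Lemma 4.3 therefore gives $\|g\|_p\lesssim\|g\|_q$ and $\|g\|_{\mathcal H}^2\lesssim d^k\|g\|_q^2$ on the range of $J_k$. Let $g_1,\dots,g_M$ be an $L^2(q)$-orthonormal basis of this range, so that $M\asymp d^k$.

Consider the targets $\delta\sum_a\pm g_a$, with $\delta^2=c\min\{d^{-2k},1/n\}$. For small $c$ they lie in the unit ball of $\mathcal H$. Changing one sign changes the law of the sample by $2n\delta^2\|g_a\|_p^2\le\frac12$ in KL divergence. Under this condition, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives

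$$\overline{\mathsf R}(\hat f)\gtrsim M\delta^2\asymp\min\{d^{-k},d^k/n\}$$

for every estimator. Maximize over $k$. ∎

### A.4 The event $\mathcal E$

Suppose Assumption 3.3 holds, and let $\epsilon=s/D$. Then $\epsilon\le1/12$, and $k\epsilon\le s/4$ for $k\le\gamma+2$. Put $\varrho_{ij}=\langle x_i,x_j\rangle/\sqrt d$. Let $\mathcal E$ be the event that, for all $i\ne j$ and all integers $0\le k\le\gamma+2$,

$$
cd\le\|x_i\|^2\le Cd,\qquad|t(x_i)|\le d^\epsilon,\qquad|\varrho_{ij}|\le d^\epsilon,
$$

$$
\frac1n\sum_lt(x_l)^{6k}\le C,\qquad\frac1n\sum_{l\ne i}\varrho_{il}^{6k}\le C.
$$

By Lemmas 4.3 and A.1, the variables $(\|x_i\|^2-\mathrm{Tr}\,\Sigma_p)/\sqrt d$, $t(x_i)$ and $\varrho_{ij}$ have bounded moments of all orders. Each of the two averages has i.i.d. terms with bounded moments, in the second case conditionally on $x_i$ with $\|x_i\|^2\le Cd$. Its deviation from its mean is therefore $O(n^{-1/2})$ in every $L^\kappa$. By Markov's inequality, each condition fails with probability smaller than any power of $1/d$. A union bound gives $\mathbb P(\mathcal E)\to1$.

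On $\mathcal E$, the matrix $[h_>(\langle x_i,x_j\rangle/d)]_{ij}$ has diagonal entries of order 1. Its other entries are $O(d^{-(D+1)/3})=o(1/n)$. So all its eigenvalues have order 1. This gives the first three of the following properties.

- **(P1)** Every $a\in\mathbb R^n$ is interpolated by some $g\in\mathcal H_>$ with $\|g\|_{\mathcal H}\lesssim\|a\|_2$.
- **(P2)** Every $g\in\mathcal H_>$ satisfies $\sum_ig(x_i)^2\lesssim\|g\|_{\mathcal H}^2$.
- **(P3)** Every $a\in\mathbb R^n$ satisfies $\|\sum_ia_i\phi_i\|_{\mathcal H}\gtrsim\|a\|_2$.
- **(P4)** We have $\|\phi_i\|_{\mathcal H}\lesssim1$ and $\|\xi_i\|_{\mathcal H}\lesssim u_i$.

The first bound in (P4) follows from $\|x_i\|^2\le Cd$. For the second, consider KRR first. There $\|\xi_i\|_{\mathcal H}\le v_i\|\phi_i\|_{\mathcal H}$. Also, $\xi_i$ is the fit to the label vector $e_i$. Comparing its objective value with that of the interpolant in (P1) gives $\|\xi_i\|_{\mathcal H}\lesssim1$. Another filter multiplies $\xi_i$ by $(I+S_v)\varphi(S_v)$, which has norm at most $C$.

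We also use Hölder's inequality in the following form. If $0\le u_i\le M/\sqrt{ni}$ for all $i$, then

$$
\sum_iu_ia_i^2\le\frac M{\sqrt n}\Big(\sum_ii^{-3/4}\Big)^{2/3}\Big(\sum_ia_i^6\Big)^{1/3}\le3M\Big(\frac1n\sum_ia_i^6\Big)^{1/3}.\tag{9}
$$

### A.5 Variance

Work on $\mathcal E$, fix $k\le\gamma+2$, and define $Uf=d^{k/2}A_k^qf_\le$ for $f\in\mathcal H$. Lemma 4.3 and (5) give

$$
\|U\|\lesssim1,\qquad\|Uf\|^2\lesssim d^k\big(\|f\|_q^2+\eta\|f\|_{\mathcal H}^2\big).\tag{10}
$$

Differentiating the kernel gives $U\phi_i=b_i(x_i/\sqrt d)^{\otimes k}$, where

$$b_i=\mathbb E_{x\sim q}\,h_\le^{(k)}(\langle x_i,x\rangle/d)=k!\,a_k+O(d^{-1/2}).$$

Hence $\|U\phi_i\|\asymp1$ and $\langle U\phi_i,U\phi_j\rangle^2\lesssim d^{-k}\varrho_{ij}^{2k}$.

**Lemma A.2.** There is a constant $\delta>0$ with the following property. If $v_i\le1$ and $\sum_{j\ne i}\min\{v_j,1\}\varrho_{ij}^{2k}\le\delta d^k$, then $\|UG_v\phi_i\|\gtrsim1$.

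*Proof.* Let $S',G'$ be $S_v,G_v$ with $v_i$ set to zero. By Sherman–Morrison, $G_v\phi_i=G'\phi_i/(1+v_i\langle\phi_i,G'\phi_i\rangle)$, and the denominator is bounded. Write

$$G'\phi_i=\phi_i-\sum_{j}c_j\phi_j,\qquad c_j=v_j\langle\phi_j,G'\phi_i\rangle,$$

where sums run over the $j\ne i$ with $v_j>0$.

We have $\sum_jc_j^2/v_j=\langle\phi_i,G'S'G'\phi_i\rangle\lesssim1$. By (P3), we also have $\sum_jc_j^2\lesssim\|(I-G')\phi_i\|_{\mathcal H}^2\lesssim1$. Since $1/u_j\le1+1/v_j$, it follows that $\sum_jc_j^2/u_j\lesssim1$. By Cauchy–Schwarz,

$$
\langle U\phi_i,UG'\phi_i\rangle\ge\|U\phi_i\|^2-C\Big(d^{-k}\sum_ju_j\varrho_{ij}^{2k}\Big)^{1/2}\ge c-C\sqrt\delta .
$$

Take $\delta$ small. ∎

*Proof of Theorem 4.5.* We may assume $N>0$. Let $M=\min\{N,\delta'd^k\}$ for a small constant $\delta'$. Let $m$ be the largest index with $u_m\ge M/\sqrt{nm}$. It exists because $M\le N$. Put $\theta=M/\sqrt{nm}$, so that $\theta\le u_m\le1$.

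For $\alpha\in[0,\theta]$, let $v^\alpha$ be $v$ with its first $m$ entries replaced by $\alpha$, and write $G^\alpha=G_{v^\alpha}$. Then $v^\alpha\le v$ entrywise, and $\min\{v_j^\alpha,1\}\le M/\sqrt{nj}$ for all $j$. By (9), Lemma A.2 applies to $v^\alpha$ and every $i\le m$ once $\delta'$ is small. Since $G_v\preceq G^\theta$,

$$
\mathrm{Tr}\,U(G^0-G_v)U^*\ge\mathrm{Tr}\,U(G^0-G^\theta)U^*=\int_0^\theta\sum_{i\le m}\|UG^\alpha\phi_i\|^2\,\mathrm d\alpha\gtrsim m\theta .
$$

The resolvent identity gives $G^0-G_v=\sum_{i\le m}\xi_i\otimes G^0\phi_i$. So the left side is at most $C\sum_{i\le m}\|U\xi_i\|$. By Cauchy–Schwarz,

$$
\sum_i\|U\xi_i\|^2\gtrsim m\theta^2=M^2/n .
$$

By (P4), $\sum_i\|\xi_i\|_{\mathcal H}^2\lesssim nu_1^2\le\min\{n,N^2\}\lesssim nM^2$. Now (10) gives $M^2/(nd^k)\lesssim\mathsf V+\eta nM^2$. The last term can be absorbed, because $\eta n^2d^k\lesssim1/n$. ∎

### A.6 Bias

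*Proof of Theorem 4.6.* Work on $\mathcal E$ and write $\Lambda=\Lambda_v$. Multiplication by $x^\top\Delta x/T$ raises the degree by two and does not increase the norm of a coefficient tensor. The constant term of $t$ is $O(\sqrt d)$. So (2) gives

$$
\|tg\|_{\mathcal H}\lesssim d\,\|g\|_{\mathcal H}\qquad\text{for }g\text{ of bounded degree.}\tag{11}
$$

**Step 1: the extremal function.** Let $g\in\mathcal H_>$ interpolate the constant 1, as in (P1). Then $1-g$ vanishes on the sample and has squared RKHS norm $O(n)$. By (5), its test norm is $1-o(1)$. Hence $\Lambda\gtrsim1/n$.

Since $L_q$ is compact, the supremum defining $\Lambda$ is attained at some $r$ with $\|r\|_q=1$. It satisfies $L_qr=\Lambda(I+S_v)r$, that is,

$$
\mathbb E_q[rf]=\Lambda\langle r,f\rangle_{\mathcal H}+\Lambda\sum_iv_i\,r(x_i)f(x_i)\qquad\text{for all }f\in\mathcal H.\tag{12}
$$

Taking $f=r$ gives $\|r\|_{\mathcal H}^2\le1/\Lambda\lesssim n$. Thus $\|r_>\|_q=o(1)$ and $\|r_\le\|_q=1+o(1)$. From $\Lambda r=G_vL_qr$ we also get

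$$
\Lambda^2\|r\|_{\mathcal H}^2\le\|G_vL_q^{1/2}\|^2\|r\|_q^2=\mathsf B.\tag{13}
$$

**Step 2: a separating multiplier.** Put $\tilde t=t-T/2$. On the sample, $-T\le\tilde t(x_i)\le0$. By (P1) and (P2), there is $g\in\mathcal H_>$ with $g(x_i)=\tilde t(x_i)r_>(x_i)$ and $\|g\|_{\mathcal H}\lesssim T\|r\|_{\mathcal H}$.

Let $f=\tilde t\,r_\le+g$. Then $f(x_i)=\tilde t(x_i)r(x_i)$. By (11) and $T\lesssim\sqrt d$, we have $\|f\|_{\mathcal H}\lesssim d\|r\|_{\mathcal H}$. Because $v_i\ge0$, the sum in (12) is nonpositive. With (13), this gives

$$
\mathbb E_q[rf]\le Cd\,\Lambda\|r\|_{\mathcal H}^2\le Cd\,\mathsf B/\Lambda .
$$

On the other hand,

$$
\mathbb E_q[rf]=\frac T2\|r_\le\|_q^2+\mathbb E_q[(t-T)r_\le^2]+\mathbb E_q[\tilde t\,r_\le r_>]+\mathbb E_q[rg].
$$

By Lemma 4.3, $r_\le$ and $t-T$ are bounded in $L^4(q)$. So the second term is $O(1)$ and the third is $o(T)$. By (5), the fourth is $O(T\sqrt{\eta n})=o(T)$. Hence $\mathbb E_q[rf]\ge T/4$, which proves $\Lambda\lesssim(d/T)\mathsf B$.

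**Step 3: a hard target.** Put $H=\sum_iu_it(x_i)^{2j}$. By (9), $H\lesssim N\le n$. Use (P1) to choose $g\in\mathcal H_>$ with $g(x_i)=t(x_i)^j\mathbf 1\{v_i>1\}$ and $\|g\|_{\mathcal H}^2\lesssim H$. Let $e=t^j-g$. By (11), (5) and Jensen's inequality $\mathbb E_qt^{2j}\ge T^{2j}$,

$$
\|e\|_{\mathcal H}^2\lesssim d^{2j}+H,\qquad\sum_iv_ie(x_i)^2\le H,\qquad\|e\|_q\ge T^j/2.\tag{14}
$$

We have $e=G_ve+G_vS_ve$ and $\|G_v^{1/2}S_v^{1/2}\|\le1$. Therefore

$$\|e\|_q\le\sqrt{\mathsf B}\,\|e\|_{\mathcal H}+\sqrt\Lambda\,\|S_v^{1/2}e\|_{\mathcal H}.$$

By (14) and Step 2, $T^{2j}\lesssim\mathsf B\,(d^{2j}+N)+\Lambda N\lesssim\mathsf B\,(d^{2j}+dN/T)$. ∎

### A.7 Excess risk

*Proof of Theorem 4.7.* Set $\chi_k=d^{k/2}$, $d^{\lfloor k/2\rfloor}$ or $d^{sk/2}$ in cases (i), (ii) and (iii) respectively. Then $\|J_k\|^2\lesssim\chi_k$, by (8) in case (i) and by Lemmas 4.2 and 4.3 otherwise. In each case $\chi_k$ is nondecreasing and $\chi_kd^{-k}$ is nonincreasing.

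Fix an integer $0\le\ell\le\gamma-\frac12$. Put $\lambda=d^{-\ell-1/2}$ and $b=\chi_{\ell+1}d^{-\ell-1}$. We show that

$$
\mathbb E_X\mathsf R\lesssim b+d^\ell/n.\tag{15}
$$

Split the expansion $f_\le=\sum_kJ_kA_k^pf_\le$ at degree $\ell$. Lemma 4.3 and (5) give $\|f\|_q^2\lesssim\chi_\ell\|f\|_p^2+b\|f\|_{\mathcal H}^2$. That is, $L_q\preceq C(\chi_\ell L_p+bI)$.

On polynomials of degree at most $\ell$, we have $\|f\|_p^2\gtrsim d^{-\ell}\|f\|_{\mathcal H}^2$. On the complementary subspace where $A_k^pf_\le=0$ for all $k\le\ell$, we have $\|f\|_p^2\lesssim d^{-\ell-1}\|f\|_{\mathcal H}^2$. By the min-max principle, every eigenvalue of $L_p$ is either $\gtrsim d^{-\ell}$ or $\lesssim d^{-\ell-1}$. With $Q=(L_p+\lambda)^{-1}$, it follows that $\|QL_pQ\|\lesssim d^\ell$. Since $\mathrm{Tr}\,L_q\lesssim1$,

$$
\|\lambda L_q^{1/2}Q\|^2\lesssim\chi_\ell\lambda^2d^\ell+b\lesssim b,\qquad
\mathbb E_p\|L_q^{1/2}Q\phi_x\|_{\mathcal H}^2=\mathrm{Tr}(L_qQL_pQ)\lesssim d^\ell .
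$$

Let $\hat L=\frac1n\sum_i\phi_i\otimes\phi_i$, $\hat Q=(\hat L+\lambda)^{-1}$ and $Z=L_q^{1/2}Q(L_p-\hat L)$. Then

$$\mathbb E\|Z\|_{\rm HS}^2\le\frac1n\mathbb E_p\big[K(x,x)\|L_q^{1/2}Q\phi_x\|_{\mathcal H}^2\big]\lesssim d^\ell/n,$$

because the event $\|x\|^2>Cd$ contributes only $O(\lambda^{-2}e^{-d/2})$. The identity $L_q^{1/2}\hat Q=L_q^{1/2}Q+Z\hat Q$ gives

$$
\mathsf B=\|\lambda L_q^{1/2}\hat Q\|^2\le2\|\lambda L_q^{1/2}Q\|^2+2\|Z\|_{\rm HS}^2,
$$

$$
\mathsf V=\frac1n\|L_q^{1/2}\hat Q\hat L^{1/2}\|_{\rm HS}^2\le\frac2n\|L_q^{1/2}Q\hat L^{1/2}\|_{\rm HS}^2+\frac2{n\lambda}\|Z\|_{\rm HS}^2 .
$$

Taking expectations and using $n\lambda\gtrsim1$ proves (15).

For (ii), take $\ell=2j$ with $j=\lfloor\gamma/3\rfloor$. The bound becomes $d^{-j-1}+d^{2j}/n\lesssim\mathsf r_{\rm u}$. For (i) put $\beta=\frac12$, and for (iii) put $\beta=1-s/2$. Then $b=d^{-\beta(\ell+1)}$, and $\ell=\lfloor\gamma/(1+\beta)\rfloor$ gives the bound $O(n^{-\beta/(1+\beta)})$. Each choice satisfies $\ell\le2\gamma/3$, hence $\ell\le\gamma-\frac12$, since $\ell$ is an integer and $\gamma\ge1$. ∎

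*Proof of Theorem 4.8.* **Part (i).** Up to a constant, the maximum defining $\mathsf r_{\rm u}$ is attained at some $j\le\gamma/3+1$. Apply Theorem 4.6 with this $j$, and Theorem 4.5 with $k=2j$. There are three cases.

- If $N\le d^{2j-1/2}$, then $\mathsf B\gtrsim d^{-j}\gtrsim\mathsf r_{\rm u}$.
- If $N\ge d^{2j}$, then $\mathsf V\gtrsim d^{2j}/n\gtrsim\mathsf r_{\rm u}$.
- Otherwise, $\mathsf B\gtrsim d^{j-1/2}/N$ and $\mathsf V\gtrsim N^2/(nd^{2j})$. So $\mathsf R^3\ge\mathsf B^2\mathsf V\gtrsim1/(nd)$.

**Part (ii).** Put $\beta=1-s/2$, so that $d/T\asymp d^\beta$. Let $k=2j$ be the smallest even integer with $k\ge\gamma/(1+\beta)$. Then $2\le k\le\gamma+2$. Here $\mathsf B$, $\mathsf V$ and $\xi_i$ refer to the filter $\varphi$.

Suppose first that $\sum_iu_i\le d^{k-1}$. Let $\Pi$ be the spectral projection of $S_v$ on $[0,1]$. Assumption 3.4 gives $\mathsf B\gtrsim\|L_q^{1/2}\Pi\|^2$. For $\theta\ge1$ we have $G_{\theta v}^2\preceq\Pi+G_{\theta v}/\theta$. Theorem 4.6, applied to KRR with weights $\theta v$, therefore gives

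$$
\Lambda_{\theta v}\le C_0d^\beta\big(\|L_q^{1/2}\Pi\|^2+\Lambda_{\theta v}/\theta\big).
$$

Taking $\theta=2C_0d^\beta$ gives $\mathsf B\gtrsim d^{-\beta}\Lambda_{\theta v}$. Now $H\le d^{k-1+k\epsilon}\le d^{k-\beta}$. Using the function $e$ of (14) in the definition of $\Lambda_{\theta v}$, we get

$$\Lambda_{\theta v}\gtrsim\frac{T^k}{d^k+\theta H}\gtrsim d^{-k\beta}.$$

Hence $\mathsf B\gtrsim d^{-(k+1)\beta}\gtrsim d^{-3}n^{-\beta/(1+\beta)}$.

Suppose instead that $\sum_iu_i>d^{k-1}$, and put $\alpha_0=d^{k-1}/\sum_iu_i<1$. For $\alpha\le\alpha_0$, the weights $\alpha u\le v$ satisfy the hypothesis of Lemma A.2 for every $i$, because $d^{k-1+2k\epsilon}=o(d^k)$. Also $S_v\varphi(S_v)\succeq c(I-G_v)\succeq c(I-G_{\alpha_0u})$. Therefore

$$
\sum_i\langle U\xi_i,U\phi_i\rangle=\mathrm{Tr}\,US_v\varphi(S_v)U^*\gtrsim\int_0^{\alpha_0}\sum_iu_i\|UG_{\alpha u}\phi_i\|^2\,\mathrm d\alpha\gtrsim d^{k-1}.
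$$

Cauchy–Schwarz gives $\sum_i\|U\xi_i\|^2\gtrsim d^{2k-2}/n$. By (10), (P4) and $\eta n=o(1/n)$,

$$\mathsf V\gtrsim d^{k-2}/n\gtrsim d^{-2}n^{-\beta/(1+\beta)}.$$

Finally, $\beta/(1+\beta)=(2-s)/(4-s)$.

**Part (iii).** Condition on the event $\Omega=\{\max_i\|x_i\|^2\le Cd\}$, which contains $\mathcal E$. The samples remain independent. Let $Z=L_q^{1/2}G_v$, and let $G_{-i}$ be $G_v$ with $v_i$ set to zero. Then $G_{-i}$ does not depend on $x_i$, and $G_{-i}-G_v=\xi_i\otimes G_{-i}\phi_i$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1), applied to each matrix entry, gives

$$
\mathbb E\|Z-\mathbb EZ\|_{\rm HS}^2\le\sum_i\mathbb E\|L_q^{1/2}(G_{-i}-G_v)\|_{\rm HS}^2\lesssim\mathbb E\,\mathsf V .
$$

By Jensen's inequality, $\|\mathbb EZ\|^2\le\sup_{\|f\|_{\mathcal H}\le1}\mathbb E\|Zf\|_{\mathcal H}^2$. Since $\mathsf B=\|Z\|^2$, it follows that

$$\mathbb E[\mathsf R\mid\Omega]\lesssim\sup_{\|f_\rho\|_{\mathcal H}\le1}\mathbb E\big[\|\hat f_v-f_\rho\|_q^2\mid\Omega\big]\le\overline{\mathsf R}/\mathbb P(\Omega).$$

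Now apply parts (i) and (ii), together with $\mathbb P(\mathcal E)\to1$. ∎

*Proof of Corollary 4.9.* Write $\mathsf r_\star\asymp d^{-a_\star}$ and $\mathsf r_{\rm u}\asymp d^{-a_{\rm u}}$. Then $a_\star=\min\{\gamma-j,j+1\}$ on $[2j,2j+2]$, and $a_{\rm u}=\min\{\gamma-2j,j+1\}$ on $[3j,3j+3]$. By Theorems 4.7 and 4.8, the exponent of the best weights lies between $a_{\rm u}$ and $\bar a=\max\{a_{\rm u},(\gamma+1)/3\}$. These two agree on $[3j+\frac12,3j+2]$.

For $\gamma\le2$ and for $\gamma=4$, we have $a_{\rm u}=a_\star$. For $2<\gamma<4$, we have $a_{\rm u}=\max\{1,\gamma-2\}$, so $\bar a<\min\{\gamma-1,2\}=a_\star$. For $\gamma>4$, we have $\bar a\le(\gamma+2)/3<\gamma/2\le a_\star$. ∎

*Proof of Corollary 4.10.* Let $h(z)=e^{2z}$ and $\omega(x)=e^{-\|x\|^2/d}$. The Gaussian kernel equals $\omega(x)K(x,x')\omega(x')$, so $g\mapsto\omega g$ is an isometry from $\mathcal H$ onto its RKHS.

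For the upper bounds, apply (4) to the labels $y_i/\omega(x_i)$ and multiply the result by $\omega\le1$. The noise variance becomes $K(x_i,x_i)$, which is covered by (6).

For the lower bounds, the Gaussian-kernel estimator is $\omega$ times the estimator for $K$ with weights $v_i\omega(x_i)^2$ and labels $y_i/\omega(x_i)$. These labels have noise variance at least 1. By Lemma A.1, $\|g\|_q^2\lesssim\|\omega g\|_q^2+e^{-d/2}\|g\|_{\mathcal H}^2$. Apply this to the bias function and to each $\xi_i$, all of which have bounded RKHS norm. The additive error $O(ne^{-d/2})$ is negligible, so Theorem 4.8 gives the claim. ∎
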